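# Sharp Stability for Topological Machine Learning on Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernels for persistence diagrams come with stability guarantees in terms of the Wasserstein distance between diagrams. For general point clouds in $\mathbb R^d$, tracing such a guarantee back to the data has required either a Wasserstein exponent $p>d$ or constants that grow with the number of points. We prove a multi-scale Wasserstein stability inequality for Čech diagrams that needs no assumption on the number or position of the points. It holds for $p>(d-1)/2$, and this threshold is sharp. For the persistence scale-space kernel, we show that Lipschitz stability with respect to the data holds exactly for $d\le2$, and that a single point has bounded influence exactly for $d\le3$. Normalized by the number of points, its features are Hölder continuous in the earth mover's distance for $d\le4$ and fail to be uniformly continuous for $d\ge6$. A reweighted kernel is Hölder continuous in every dimension.

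## 1. Introduction

A topological learning pipeline has two stages. The data is summarized by a persistence diagram, and the diagram is mapped to a Hilbert space, where a classifier can be trained. For the second stage, Reininghaus, Huber, Bauer and Kwitt [17] introduced the persistence scale-space kernel and proved that it is stable for the $1$-Wasserstein distance. They also showed that no non-trivial additive kernel is stable for a larger exponent. Their paper closes by asking for a matching estimate for the first stage, which would make the whole pipeline stable.

For functions on a fixed image grid or mesh, the cellular stability theorem of Skraba and Turner [19] provides such an estimate. Point clouds are harder. One point can take part in arbitrarily many topological features, even in the plane, and all of them move when the point moves.

**Contribution.** We determine how large this effect can be. Consider Čech (equivalently, alpha) diagrams up to radius $R$, and put
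$$\kappa=\frac{d-1}{2}.$$
Our main result, Theorem 3, bounds the $p$-Wasserstein distance $W_p$ between the diagrams of two clouds by a sum over locations and scales. In particular, moving points $x_i$ to $y_i$ gives
$$W_p^{\,p}\le C R^{\kappa}\sum_i\|x_i-y_i\|^{p-\kappa}\qquad(p>\kappa),\tag{1}$$
where $C$ depends only on $d$ and $p$. In $\mathbb R^3$, for example, $W_2^2\le CR\sum_i\|x_i-y_i\|$. The exponent in (1) is optimal. For $p\le\kappa$ there is no modulus of continuity independent of the number of points, even if only one point moves.

From this analysis we obtain the following answer to the question of [17] for point clouds. Each property is required to hold uniformly in the number $n$ of points.

| Scale-space feature map | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|---|---|
| Lipschitz in $\sum_i\lVert x_i-y_i\rVert$ on a bounded region | yes | no | no | no | no |
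| One point has bounded influence | yes | yes | no | no | no |
| Divided by $n$, uniformly continuous in the earth mover's distance | yes | yes | yes | open | no |

The positive entries in the last two rows hold for $W_1$ itself, and hence for every $1$-Wasserstein stable kernel. In the last row we find the optimal Hölder exponents of $W_1$ for $d=2$ and $d=3$, namely $2/3$ and $1/2$.

## 2. Related work

Earlier work falls into two groups: stability estimates, and bounds on the number of features.

In the first group, the theorem of Cohen-Steiner et al. [6] applies to distance functions of clouds in a bounded region. It bounds $W_p$ by a multiple of $d_H^{1-k/p}$ for $p\ge k>d$, where $d_H$ is the Hausdorff distance. Kusano et al. [13] and Divol and Polonik [7] use it to stabilize feature maps with weights that suppress short bars. Arnal et al. [1] replace $d$ by the intrinsic dimension for samples of generic smooth submanifolds. The cellular theorem of [19] allows every $p$, but on Čech complexes its constant grows with $n$. That paper also treats Vietoris–Rips filtrations, which we do not consider.

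In the second group, Edelsbrunner and Pach [11] determine the largest Betti numbers of Čech complexes. Our examples are relatives of theirs and of Lenz's construction on orthogonal spheres. Edelsbrunner, Kahle and Kanazawa [10] show that only linearly many holes survive an interval of fixed length, and Schweinhart [18] relates total persistence to box dimension. The exponent $(d-1)/2$ already appears in Fu's theorem [12] on the measure of the set of critical values of a distance function. Lemma 5 below can be read as a version of that theorem for barcodes.

Several of our tools are classical. We use the regularization of Lasry and Lions [14] and Minty's parametrization of monotone relations [16]; for point clouds these give Edelsbrunner's skin surfaces and mixed complex [8]. We count bars by Yomdin's method of polynomial approximation [20], as developed for barcodes by Buhovsky et al. [3]. In dimension three we average over height functions, following Chern and Lashof [4].

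## 3. Background

Throughout, $d\ge2$, $1\le p<\infty$, and homology has coefficients in a fixed field. Unless stated otherwise, $c,C>0$ denote constants that depend only on $d$ and $p$. We refer to [9] for standard facts.

**Persistence modules.** All modules have finitely many bars $[a,b)$, and we count bars of all degrees together. Let $N_\delta(M)$ be the number of bars of $M$ longer than $\delta$, and let $\|M\|_p$ be the $\ell_p$-norm of the bar lengths. Then
$$\|M\|_p^p=p\int_0^\infty\delta^{p-1}N_\delta(M)\,d\delta,\qquad\|M\|_1=\int\dim M_t\,dt.\tag{2}$$
For an exact sequence $U\to M\to V$, the second formula gives $\|M\|_1\le\|U\|_1+\|V\|_1$. There is a counterpart for bar counts.

**Theorem 1** (Buhovsky et al. [3, Section 3]). *If $U\to M\to V$ is exact, then $N_{2\delta}(M)\le N_\delta(U)+N_\delta(V)$ for all $\delta>0$.*

**Filtrations from point clouds.** A *cloud* is a finite nonempty set $X\subset\mathbb R^d$. Let $d_X$ be its distance function and $X_t=\{d_X\le t\}$. For $S\subset X$, let $\rho(S)$ be the radius of the smallest ball containing $S$. The Čech complex $\{S:\rho(S)\le t\}$ has the homology of $X_t$, naturally in $X$ and $t$.

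Fix $R>0$. The diagram $D_k(X)$ consists of the bars of the reduced homology $\tilde H_k(X_t)$, intersected with $[0,R)$. If $X$ lies in a ball of radius $R$, this is the whole diagram without its essential point, as in [17]. For $X\subset Y$, we write $M(Y,X)$ for the relative module $H_*(Y_t,X_t)$, $0\le t<R$.

**Generic clouds.** We use the following facts from [2], valid on an open set of clouds of full measure. The simplices with a given smallest enclosing ball form an interval $[S,T]$, where $S$ is the set of points on the boundary of the ball and $T$ is the set of all points in it. If $S\ne T$, the chain complex of this interval is acyclic. If $S=T$, the simplex is *critical*: it is a Delaunay simplex that contains its circumcenter. The positive endpoints of bars, before truncation, are the radii of critical simplices, and these radii are distinct.

By the upper bound theorem [15], a generic cloud of $n$ points has $O(n^{\lceil d/2\rceil})$ Delaunay simplices, and each Voronoi cell has $O(n^{\lfloor d/2\rfloor})$ faces. By perturbation, every cloud has $O(n^{\lceil d/2\rceil})$ bars.

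**Stability.** Let $d_{W,p}$ be the $p$-Wasserstein distance between diagrams, with the $\ell_\infty$ ground metric. For clouds, put
$$W_p(X,Y)^p=\sum_k d_{W,p}\big(D_k(X),D_k(Y)\big)^p .$$
If both clouds have $n$ points, let $E(X,Y)$ be the minimum of $\sum_i\|x_i-y_i\|$ over all labelings. Thus $E/n$ is the earth mover's distance between their empirical measures.

**Theorem 2** (Skraba and Turner [19]). *Let $f,g$ be two filtration functions on a basis of a finite chain complex. The $p$-Wasserstein distance between their diagrams, taken over all degrees, is at most $\|f-g\|_p$.*

The statement in [19] is for cell complexes, but the proof only uses chains. Along the segment from $f$ to $g$, the persistence pairing is piecewise constant, and each basis element supplies one coordinate of one point.

**Kernels.** Let $\Omega=\{\xi\in\mathbb R^2:\xi_2\ge\xi_1\}$. The feature map of [17] is $\Phi_\sigma(D)=\sum_{(a,b)\in D}\phi(a,b)\in L_2(\Omega)$, where
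$$\phi(a,b)(\xi)=\frac1{4\pi\sigma}\,e^{-\|\xi-(a,b)\|^2/4\sigma}\Big(1-e^{-(b-a)(\xi_2-\xi_1)/2\sigma}\Big).\tag{3}$$
Put $K_\sigma(X,Y)=\sum_k\|\Phi_\sigma(D_k(X))-\Phi_\sigma(D_k(Y))\|$. The stability theorem of [17] gives
$$K_\sigma(X,Y)\le\frac{W_1(X,Y)}{2\sigma\sqrt\pi}.\tag{4}$$

## 4. The multi-scale stability inequality

For each $r\in\{R,R/2,R/4,\dots\}$, partition $\mathbb R^d$ into a grid of cubes $Q$ of side $r(Q)=r$.

**Definition 1.** The *discrepancy* of two clouds $X,Y$ on $Q$ is
$$\varepsilon(Q)=\min\Big\{r(Q),\ \max_{z\in(X\cup Y)\cap Q}\big(d_X(z)+d_Y(z)\big)\Big\},$$
with $\varepsilon(Q)=0$ if $Q$ misses both clouds.

**Theorem 3.** *Suppose that $p>\kappa$, or that $(d,p)=(3,1)$. For all clouds $X,Y\subset\mathbb R^d$,*
$$W_p(X,Y)^p\le C\sum_{Q:\ \varepsilon(Q)>0}\varepsilon(Q)^{p-\kappa}\,r(Q)^\kappa .\tag{5}$$

The proof has three steps. We

1. bound the Wasserstein distance by the bars of a relative module,
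2. count bars at one location and one scale, and
3. assemble these counts.

### 4.1 Relative homology

The first step is a form of the algebraic stability theory of [19]. We give a direct proof.

**Lemma 4.** *If $X\subset Y$, then $W_p(X,Y)\le\|M(Y,X)\|_p$.*

*Proof.* Let $\mathcal C_X\subset\mathcal C_Y$ be the augmented chain complexes of the full simplices on $X$ and $Y$, filtered by $\min(\rho,R)$. Their quotient is acyclic. It therefore has a filtered basis of pairs $e_j,f_j$ with $\partial e_j=f_j$, at levels $b_j\ge a_j$ respectively. The nonempty intervals $[a_j,b_j)$ are the bars of $M(Y,X)$.

Lift these elements to $\mathcal C_Y$ at the same levels. Together with the simplices of $X$ they form a filtered basis, and both $\partial e_j-f_j$ and $\partial f_j$ lie in $\mathcal C_X$. Now raise the level of each $f_j$ to $b_j$. This is again a filtration. Its quotient by $\mathcal C_X$ is acyclic at every level, so it has the diagrams of $X$. Theorem 2 gives the claim. ∎

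### 4.2 Counting bars at one scale

Let $\Gamma(u)$ be the set of points of $X$ nearest to $u$. For $x\in\Gamma(u)$ and $x'\in\Gamma(u')$, adding $\|u-x\|^2\le\|u-x'\|^2$ and $\|u'-x'\|^2\le\|u'-x\|^2$ gives $\langle u-u',x-x'\rangle\ge0$. Hence
$$\langle u-u',v-v'\rangle\ge0\quad\text{for }v\in\operatorname{conv}\Gamma(u),\ v'\in\operatorname{conv}\Gamma(u').\tag{6}$$
Put $L=16+\sqrt d$.

**Lemma 5.** *Let $X$ have diameter at most $Lr$, and let $0<\delta\le r$. Then $H_*(X_t)$, $t\ge0$, has at most $C(r/\delta)^\kappa$ bars $[a,b)$ with $b\ge r$ and $b-a>\delta$.*

*Proof.* We replace $d_X^2$ by a smoother function with the same barcode, and show that its gradient is small only on a thin set.

*Regularization.* Define
$$F_z(u)=d_X(u)^2-2\|u-z\|^2,\qquad g(z)=\max_uF_z(u).$$
Since $d_X(u)^2-\|u\|^2$ is a minimum of affine functions, $F_z$ is strongly concave. Its unique maximizer $u=u(z)$ is characterized by
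$$z=\tfrac12(u+v)\quad\text{for some }v\in\operatorname{conv}\Gamma(u).\tag{7}$$
Differentiating the maximum gives $\nabla g(z)=4(u-z)=2(u-v)$. By (6), the map $u(\cdot)$ is $2$-Lipschitz and $\nabla g$ is $4$-Lipschitz.

We have $g\ge d_X^2$, and the inclusion $\{d_X^2>t^2\}\subset\{g>t^2\}$ is a homotopy equivalence with inverse $u(\cdot)$. Indeed, suppose that $g(z)>t^2$. Then $d_X(u(z))>t$, and every $z'$ on the segment from $z$ to $u(z)$ satisfies $g(z')\ge F_{z'}(u(z))\ge g(z)$. If also $d_X(z)>t$, concavity of $F_z$ shows that the segment stays in $\{d_X>t\}$.

By Alexander duality, the inclusion of compact semialgebraic sets $\{g\le t^2\}\subset X_t$ is an isomorphism on homology. So the bars of $g$ are the intervals $[a^2,b^2)$, where $[a,b)$ ranges over the bars of $X$.

*Polynomial approximation.* Let $w=c\sqrt{r\delta}$ with $c$ small, and let $B$ be the centered tensor-product cubic B-spline. Put
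$$\tilde g(z)=\sum_{k\in\mathbb Z^d}g(wk)\,B(z/w-k).$$
This function is $C^2$, and on each cube of the $w$-grid it is a polynomial of degree at most $3d$. The construction reproduces affine functions. Subtracting the tangent plane of $g$ at $z$ therefore gives
$$|\tilde g-g|\le Cw^2<r\delta/4,\qquad\|\nabla\tilde g-\nabla g\|\le Cw.\tag{8}$$

Add to $\tilde g$ a small generic linear function, cut off smoothly far from $X$. The cutoff creates no critical points, because $\|\nabla g(z)\|\ge4\operatorname{dist}(z,\operatorname{conv}X)$. The bounds (8) persist. By Sard's theorem, all critical points are now non-degenerate and lie in the interiors of grid cubes. By Bézout's theorem, each cube contains at most $(3d)^d$ of them.

A finite bar counted in the lemma has $b^2-a^2>r\delta$. By (8) and bottleneck stability [5], it is matched to a bar of $\tilde g$. That bar dies at a critical point $z$ of $\tilde g$ with $g(z)\ge r^2/2$, and distinct bars die at distinct critical points. Since there is only one infinite bar, it suffices to count such points $z$.

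*Packing.* For such a point, (8) gives $\|\nabla g(z)\|\le Cw$. With $u,v$ as in (7), it follows that
$$\|z-u\|\le\|u-v\|\le Cw,\qquad d_X(u)\ge r/\sqrt2 .$$
Choose a maximal $w$-separated family $u_1,\dots,u_m$ among these points $u$, with corresponding points $v_1,\dots,v_m$. Every critical point under consideration is within $Cw$ of some $u_i$, so there are at most $Cm$ of them.

Pick $x_i\in\Gamma(u_i)$. If $c$ is small, then $\|x_i-v_i\|\ge r/2$. By (7), the map $u(\cdot)$ has the constant value $u_i$ on the segment
$$I_i=\{\tfrac12(u_i+v):v\in[v_i,x_i]\},$$
which has length at least $r/4$. Since $u(\cdot)$ is $2$-Lipschitz, distinct segments are at least $w/2$ apart. Their open $w/4$-neighborhoods are disjoint, have volume at least a constant times $rw^{d-1}$, and lie in one ball of radius $Cr$. Thus $m\le C(r/w)^{d-1}\le C(r/\delta)^\kappa$. ∎

For $d=3$, integrating this bound over $\delta$ diverges logarithmically. A separate argument, given in Appendix A, removes the divergence.

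**Lemma 6.** *If $X\subset\mathbb R^3$ has diameter at most $Lr$, then $\int_r^{4r}\dim H_*(X_t)\,dt\le Cr$.*

### 4.3 Assembling the counts

For $r\in\{R/4,R/8,\dots\}$, let $M^r$ denote the restriction of a module $M$ to $[r,4r)$.

**Lemma 7.** *Let $X\subset Y$. For each cube $Q$ of side $r$ that meets $Y\setminus X$, there are sets $X_Q\subset Y_Q\subset Y$ within distance $8r$ of $Q$ with the following properties. The set $X_Q$ contains all points of $X$ within distance $8r$ of $Q$, and $Y_Q\setminus X_Q=(Y\setminus X)\cap Q$. The modules $M_Q=M^r(Y_Q,X_Q)$ satisfy*
$$N_\delta\big(M^r(Y,X)\big)\le\sum_QN_{c\delta}(M_Q),\qquad\|M^r(Y,X)\|_1\le\sum_Q\|M_Q\|_1,\tag{9}$$
$$N_\delta(M_Q)\le C(r/\delta)^\kappa,\qquad\|M_Q\|_1\le Cr\ \text{ if }d=3.\tag{10}$$

*Proof.* Color the cubes by their grid coordinates modulo $10$, so that cubes of the same color are at least $9r$ apart. Add the points of $Y\setminus X$ one color at a time, obtaining $X=Y^0\subset\dots\subset Y^{10^d}=Y$. If $Q$ has color $j$, let $X_Q$ consist of the points of $Y^{j-1}$ within distance $8r$ of $Q$. This determines $Y_Q$.

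A simplex present before time $4r$ has diameter less than $8r$. Hence the relative Čech chain complex of $(Y^j,Y^{j-1})$ splits over the cubes of color $j$, and $M^r(Y^j,Y^{j-1})=\bigoplus_QM_Q$. The exact sequences of the triples $(Y^j,Y^{j-1},X)$ and Theorem 1 give (9).

For (10), apply Theorem 1 and Lemmas 5 and 6 to the exact sequence of the pair $(Y_Q,X_Q)$. Larger values of $\delta$ are covered by monotonicity, since no bar of $M_Q$ is longer than $3r$. ∎

*Proof of Theorem 3.* We compare each cloud with $X\cup Y$, which does not increase discrepancies. So assume that $X\subset Y$, and put $M=M(Y,X)$. If a bar $[a,b)$ has $2r<b\le4r$, at least half of it lies in $[r,4r)$. Lemma 4 therefore gives
$$W_p(X,Y)^p\le2^p\sum_r\|M^r\|_p^p.\tag{11}$$
For $(d,p)=(3,1)$, the theorem now follows from (9) and (10).

Let $p>\kappa$ and $0<\delta<3r$. Put $Y'=X\cup\{y\in Y:d_X(y)\ge\delta/4\}$. Since $Y_t\subset Y'_{t+\delta/4}$, no bar of $M(Y,Y')$ is longer than $\delta/4$. Theorem 1, followed by Lemma 7 for $X\subset Y'$, gives
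$$N_\delta(M^r)\le N_{\delta/2}\big(M^r(Y',X)\big)\le C(r/\delta)^\kappa\,\#\{Q:r(Q)=r,\ \varepsilon(Q)\ge\delta/4\}.$$
By (2),
$$\|M^r\|_p^p\le C\sum_{r(Q)=r}r^\kappa\int_0^{4\varepsilon(Q)}\delta^{p-1-\kappa}\,d\delta\le C\sum_{r(Q)=r}\varepsilon(Q)^{p-\kappa}r^\kappa .$$
Inserting this into (11) completes the proof. ∎

**Corollary 8.** *Let $d,p$ be as in Theorem 3.*

1. *If $X=\{x_i\}$ and $Y=\{y_i\}$, then $W_p(X,Y)^p\le CR^\kappa\sum_{i:\,x_i\ne y_i}\|x_i-y_i\|^{p-\kappa}$.*
2. *If $Y$ arises from $X$ by adding or deleting $k$ points, then $W_p(X,Y)^p\le CkR^p$.*
3. *Suppose that $X\cup Y$ meets at most $A(R/r)^s$ cubes of each side $r$. Put $m=\max(s,\kappa)$. If $p>m$ and $h=d_H(X,Y)\le R/2$, then*
$$W_p(X,Y)^p\le CAR^mh^{p-m},$$
*with an additional factor $\log(R/h)$ if $s=\kappa$. Here $C$ also depends on $s$.*

*Proof.* For the first two claims, charge each cube to a point attaining the maximum in Definition 1. A point lies in one cube of each side, and $\sum_rr^\kappa\le CR^\kappa$. For the third, bound the sum in (5) by $A\sum_r(R/r)^s\min(h,r)^{p-\kappa}r^\kappa$ and split it at $r=h$. ∎

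For samples of a set of box dimension $s\ge\kappa$, the third claim gives stability for every $p>s$. No smoothness or genericity of the set is needed.

## 5. Stability of the kernel

By (4) and Corollary 8, adding or deleting one point in dimension $d\le3$ changes the scale-space features by at most $CR/\sigma$. We now turn to perturbations of the whole cloud.

### 5.1 The earth mover's distance

**Theorem 9.** *Let $\alpha=2/3,\ 1/2,\ 1/7$ for $d=2,3,4$, respectively. For all clouds $X,Y\subset\mathbb R^d$ with $n$ points each,*
$$\frac{W_1(X,Y)}n\le CR^{1-\alpha}\Big(\frac{E(X,Y)}n\Big)^{\alpha}.$$

The estimates of Section 4 are effective where the cloud is dense. Where it is sparse, we use a combinatorial bound.

**Lemma 10.** *If $X$ has at most $n$ points, then $\|M(X\cup\{y\},X)\|_1\le Cn^{\lfloor d/2\rfloor}d_X(y)$.*

*Proof.* The relative chain complex has a basis of simplices containing $y$. By Theorem 2, the left side is a Lipschitz function of all the points, and it vanishes for $y\in X$. It thus suffices to bound its gradient in $y$ when $X\cup\{y\}$ is generic.

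Each endpoint of a bar is $R$ or the radius of an interval $[S,T]$ with $y\in T$. If $y\notin S$, this radius is locally independent of $y$. If $y\in S$, the whole interval belongs to the relative complex. It then contributes one endpoint if $S=T$ and none otherwise. So the moving endpoints correspond to distinct faces of the Voronoi cell of $y$. There are $O(n^{\lfloor d/2\rfloor})$ of them, and each is $1$-Lipschitz in $y$. ∎

*Proof of Theorem 9.* Label the points optimally. By symmetry, it suffices to bound $W_1(X,X\cup Y)$. Apply Lemma 7 to this pair at scale $r$, and put
$$n_Q=|Y_Q|,\qquad E_Q=\sum_{y_i\in Q}\|x_i-y_i\|.$$
Then $\sum_Qn_Q\le Cn$ and $\sum_QE_Q\le E(X,Y)$.

We may add the partners $x_i$ of the points $y_i\in Q$ to both $X_Q$ and $Y_Q$ without changing $M_Q$, since those not yet present are more than $8r$ from $Q$. This shows that no bar of $M_Q$ is longer than $E_Q$. Inserting the new points one at a time and using Lemma 10, we also get
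$$\|M_Q\|_1\le Cn_Q^{\lfloor d/2\rfloor}E_Q.\tag{12}$$
A second bound follows from (2) and (10). For $d=4$ we use in addition that $X_Q$ and $Y_Q$, and hence $M_Q$, have $O(n_Q^2)$ bars. This gives
$$\|M_Q\|_1\le C\cdot\begin{cases}\int_0^{E_Q}(r/\delta)^{1/2}\,d\delta=2(rE_Q)^{1/2},&d=2,\\[2pt] r,&d=3,\\[2pt] \int_0^\infty\min\{n_Q^2,(r/\delta)^{3/2}\}\,d\delta=3rn_Q^{2/3},&d=4.\end{cases}\tag{13}$$

Take the geometric mean of (12) and (13), giving (12) the weight $1/3$, $1/2$ or $1/7$, respectively. In each case,
$$\|M_Q\|_1\le C(rn_Q)^{1-\alpha}E_Q^\alpha .$$
By Hölder's inequality, the sum over $Q$ is at most $C(rn)^{1-\alpha}E(X,Y)^\alpha$. Now use (9) and sum the geometric series in (11). ∎

### 5.2 Lipschitz stability in the plane

Section 6 shows that $W_1$ is not Lipschitz in the data, even for $d=2$. The kernel nevertheless is, because the motions of neighboring births and deaths cancel.

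**Theorem 11.** *If $X,Y$ have equally many points and lie in an open disc of radius $R$ in $\mathbb R^2$, then*
$$K_\sigma(X,Y)\le C\big(\sigma^{-1}+R\sigma^{-3/2}\big)\,E(X,Y).$$

The proof is in Appendix B. It applies to every additive feature map whose summand $\phi$ is $C^2$ and vanishes on the diagonal.

### 5.3 A stable kernel in every dimension

Define $\Phi^*_\sigma(D)=\sum_{(a,b)\in D}(b-a)^\kappa\phi(a,b)$, and define $K_\sigma^*$ accordingly. The associated kernel is positive definite and additive. It is evaluated by the closed formula of [17], with a weight attached to each point.

**Theorem 12.** *In every dimension, clouds with $n$ points each satisfy*
$$\frac{K^*_\sigma(X,Y)}n\le C_{d,R,\sigma}\Big(\frac{E(X,Y)}n\Big)^{2/(d+1)}.$$

*Proof.* Put $p=\kappa+1$. The derivative of $(b-a)^\kappa\phi(a,b)$ has norm at most $C\sigma^{-1}(b-a)^\kappa$. Two matched points with persist\-ences $\ell,\ell'$ at distance $\Delta$ therefore contribute at most $C\sigma^{-1}(\ell^\kappa+\ell'^\kappa)\Delta$. As in [7], Hölder's inequality gives
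$$K_\sigma^*(X,Y)\le C\sigma^{-1}\Big(\sum\ell^p+\sum\ell'^p\Big)^{1-1/p}W_p(X,Y).$$
Comparing each cloud with one of its points, Corollary 8(2) bounds both sums by $CnR^p$. Corollary 8(1) gives $W_p^p\le CR^\kappa E$. The claim follows, since $1/p=2/(d+1)$. ∎

## 6. Evaluation: sharpness of the bounds

We test the estimates on two families of examples. In this section, constants may also depend on $R$ and $\sigma$.

**Theorem 13.** *For all sufficiently small $w>0$, the following hold.*

1. *There are clouds $X,Y,Y'$ with $n\asymp w^{-(d-1)}$ points each, in an open ball of radius $R$, such that $Y$ and $Y'$ arise from $X$ by moving one point by $O(w)$ and $O(w^2)$, respectively, and*
$$K_\sigma(X,Y)\ge cw^{3-d},\qquad W_p(X,Y')^p\ge c\,(w^2)^{p-\kappa}.$$
2. *If $d\ge6$, there are clouds $X,Y$ with $n\asymp w^{-2}$ points each such that $E(X,Y)/n\le Cw$ and $K_\sigma(X,Y)/n\ge c$.*

*Proof.* After rescaling, which changes $\sigma$, we may take $R=1$. For $j\ge1$, consider the spherical grid
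$$A_j=\big\{(s,\sqrt{1-\|s\|^2}):s\in(w\mathbb Z\cap[0,c_j])^j\big\}\subset\mathbb R^{j+1}.$$
Choose $c_j>0$ so that $A_j$ lies within $1/10$ of the pole $e=(0,\dots,0,1)$. The grid has $\asymp w^{-j}$ points, at mutual distances at least $w$.

Put $\tau=2w(1,\dots,1,0)$. Every $a\in A_j$ except one corner has a successor $a'\in A_j$, obtained by increasing one coordinate of $s$ by $w$. Since $\|a'-a\|^2\le2w^2$,
$$\langle a'-a,a'-\tau\rangle=\tfrac12\|a'-a\|^2-2w^2<0.\tag{14}$$

In both examples, $X=A\cup B$.

- In the first, $A=A_{d-1}$ and $B=\{0\}$. We take $Y=A\cup\{\tau\}$ and $Y'=A\cup\{-w^2e\}$.
- In the second, $A=A_2\times\{0\}$ and $B=\{0\}\times A_2$ in $\mathbb R^3\times\mathbb R^3\subset\mathbb R^d$. We obtain $Y$ by translating $A$ by $(0,\tau)$ and $B$ by $(\tau,0)$.

In each cloud, the two clusters become full simplices by time $1/10$ and do not meet before time $1/4$. So $D_1$ consists of *early* bars, which the perturbations do not change, and *late* bars, born after time $1/4$.

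*Late bars of $X$.* All edges between $A$ and $B$ enter at the same time $t_0$, equal to $1/2$ in the first example and $1/\sqrt2$ in the second. A triangle meeting both clusters is acute and isosceles, with legs $2t_0$ and base $\ell\ge w$. Its radius is
$$t_0\big(1-\ell^2/16t_0^2\big)^{-1/2}\ge t_0+w^2/32 .$$
For $t_0\le t<t_0+w^2/32$, the complex thus consists of two full simplices joined by $|A||B|$ edges. Hence $|A||B|-1$ bars are born at $t_0$ and have length at least $w^2/32$.

*Late bars of $Y$.* By (14), every edge between the clusters, with one exception, has a point of $Y$ in its open diametral ball. Such an edge enters together with a triangle whose other two edges are shorter. Repeated replacement shows that every $1$-cycle is homologous to one that uses no edge between the clusters except the exceptional one. That edge then has coefficient zero, and the cycle bounds once $t\ge1/10$. So $Y$ has no late bars.

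By additivity, $\Phi_\sigma(D_1(X))-\Phi_\sigma(D_1(Y))$ is the sum of $\phi(a,b)$ over the late bars of $X$. Formula (3) gives $\phi(a,b)(\xi)\ge c(b-a)$ on a fixed disc in the interior of $\Omega$. Therefore
$$K_\sigma(X,Y)\ge c\,(|A||B|-1)\,w^2,$$
which proves both lower bounds for the kernel.

*Late bars of $Y'$.* Since $\|a+w^2e\|\ge1+w^2/2$ for $a\in A$, no late bar is born before $1/2+w^2/4$. Each of the $|A|-1$ bars found for $X$ is thus at distance at least $w^2/64$ from both the diagonal and $D_1(Y')$. This proves the bound for $W_p$. ∎

The bounds for $K_\sigma$ give all negative entries in the table of Section 1, since moving a point amounts to one insertion and one deletion.

The bound for $W_p$ shows that the exponent and the range of $p$ in (1) are optimal. For $p=1$, the same pair has $W_1/n\ge cw^2$ and $E/n\le Cw^{d+1}$. The exponent in Theorem 9 therefore cannot exceed $2/(d+1)$, and our values for $d=2$ and $d=3$ are optimal.

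## 7. Conclusion

The Wasserstein stability of Čech diagrams is governed by the exponent $(d-1)/2$. This yields guarantees from the data to the feature space that hold for any number of points: for the persistence scale-space kernel in dimensions up to four, and for a reweighted kernel in all dimensions.

Three points remain open. We do not know whether Theorem 9 holds for $d=5$ with some positive exponent. For $d=4$, we only locate the optimal exponent between $1/7$ and $2/5$. Finally, we have proved (5) at the endpoint $p=\kappa$ only in dimension three.

## Appendix A. Total persistence in dimension three

We prove Lemma 6. By Theorem 2, the integral is continuous in the points, so we may assume that any four of them are affinely independent and no five lie on a sphere. Exclude the finitely many $t$ that are circumradii of at most four points. For every $u$, the vectors $x-u$ with $x\in X$ and $\|x-u\|=t$ are then linearly independent.

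**A Morse inequality.** Fix such a $t$ and a unit vector $\omega$. Assign to each simplex of the Čech complex the point that minimizes $\langle\omega,\cdot\rangle$ on the intersection of its balls. This point is unique by strict convexity.

At such a point $u$, the optimality condition writes $\omega$ as a positive combination of the vectors $x-u$, $x\in S$, for a unique set $S$ of points at distance $t$. The simplices assigned to $u$ form the interval $[S,T]$, where $T=\{x\in X:\|x-u\|\le t\}$. A face assigned to a different point has strictly smaller height. Ordering the intervals by height therefore filters the complex by subcomplexes.

Intervals with $S\ne T$ are acyclic. Hence $\dim H_*(X_t)$ is at most the number of points $u$ with
$$d_X(u)=t,\qquad\omega=\frac{v-u}{\|v-u\|}\ \text{ for some }v\in\operatorname{conv}\Gamma(u).\tag{15}$$

**Averaging.** For a set $S$ of one, two or three points, put
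$$V_S=\{u:\Gamma(u)=S,\ r\le d_X(u)\le4r\}.$$
The sets $V_S$ and $\operatorname{conv}S$ lie in orthogonal flats of complementary dimensions, which meet at the circumcenter of $S$. Thus $v-u$ is an isometric coordinate on $V_S\times\operatorname{conv}S$.

Let $s$ be the distance from $u$ to the affine hull of $S$, and let $t=d_X(u)$. Then $t^2-s^2$ is constant on $V_S$. In polar coordinates for $v-u$, the radial derivative of $t$ is $s^2/(t\|v-u\|)$. So the map $(u,v)\mapsto(t,\omega)$ in (15) has Jacobian $s^2/(t\|v-u\|^3)$. The area formula gives
$$4\pi\int_r^{4r}\dim H_*(X_t)\,dt\le\sum_S\int_{V_S}\frac1t\int_{\operatorname{conv}S}\frac{s^2}{\|v-u\|^3}\,dv\,du .\tag{16}$$

**The inner integral.** Let $\mu(S)$ be the volume of $\operatorname{conv}S$ in its own dimension, with $\mu(S)=1$ for a point. We claim that the inner integral is at most $8\mu(S)/t$.

If $\operatorname{diam}S\le t/2$, this follows from $s\le t$ and $\|v-u\|\ge t/2$. Otherwise, we use that the integral over any line in the affine hull of $S$ is at most
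$$\int_{\mathbb R}s^2(s^2+\lambda^2)^{-3/2}\,d\lambda=2 .$$
For an edge, $2\le4\mu(S)/t$. For a triangle of height $h$ over its longest side, slicing parallel to that side gives the bound $2h$, while $\mu(S)\ge ht/4$. This proves the claim.

The right side of (16) is therefore at most
$$8r^{-2}\sum_S\operatorname{vol}(V_S+\operatorname{conv}S).$$
By (6), the equality $u+v=u'+v'$ forces $u=u'$, so these Minkowski sums are disjoint. They lie in one ball of radius $Cr$, and their total volume is at most $Cr^3$. ∎

## Appendix B. Cancellation in the plane

We prove Theorem 11. Put
$$\Lambda=\sup\|D\phi\|+R\sup\|D^2\phi\|\le C\big(\sigma^{-1}+R\sigma^{-3/2}\big),$$
where the bound holds because $\phi$ is a difference of two Gaussians. By Theorem 2, the features are Lipschitz on the convex set of $n$-tuples in the disc, with a constant that may depend on $n$. It suffices to show that, at a generic cloud, their derivative is $O(\Lambda)$ when one point $x$ moves at unit speed. No bar is truncated, since all radii are less than $R$.

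For a critical edge or triangle $S\ni x$, let $c_S$ be its center, $\rho_S$ its radius, and $\nu_S=(c_S-x)/\rho_S$. Let $\lambda_S\in(0,1)$ be the barycentric coordinate of $c_S$ at $x$; for an edge, $\lambda_S=1/2$. Differentiating the equations $\|c_S-y\|^2=\rho_S^2$, $y\in S$, and summing with barycentric weights gives
$$\dot\rho_S=-\lambda_S\langle\nu_S,\dot x\rangle .\tag{17}$$

The deaths in $D_0$ come from the minimum spanning tree, in which $x$ has degree at most six. This settles degree zero. The remaining critical edges are the births in $D_1$, and the critical triangles are the deaths.

**The moving bars have total length $O(R)$.** Let $xy$ and $xy'$ be birth edges at an angle $\theta<\pi/3$, with $xy$ the longer one. Then $xy$ is the longest side of the triangle $xyy'$, which enters by time $\rho_{xy}/\cos(\theta/2)$. The bar born at $xy$ dies by then, so its length is at most $R\theta^2$.

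Next, let $T,T'\ni x$ be critical triangles with $\rho_T<\rho_{T'}$, and suppose that $\nu_T,\nu_{T'}$ form an angle $\theta<\pi/3$. Let $[a,\rho_T)$ be the bar that dies at $T$. Represent it by a cycle in $X_a$ that first bounds at time $\rho_T$.

By Alexander duality, the maximum of $d_X$ over the points outside $X_a$ with nonzero winding number is $\rho_T$. This maximum is attained at a local maximum of $d_X$, which by genericity is $c_T$. The winding number at $c_{T'}$ is zero, so $X_a$ meets the segment $[c_T,c_{T'}]$. That segment lies in the Voronoi cell $V$ of $x$, and $d_X\ge\rho_T\cos(\theta/2)$ along it. Again the bar has length at most $R\theta^2$.

For $\delta\le R$, it follows that at most $C\sqrt{R/\delta}$ bars longer than $\delta$ have an endpoint simplex containing $x$. Integration over $\delta$ bounds the total length of these bars by $CR$.

**Reduction to an alternating sum.** Put $\psi(t)=\partial_b\phi(t,t)$. Since $\phi$ vanishes on the diagonal, $\partial_a\phi(t,t)=-\psi(t)$. Replacing $\partial_a\phi(a,b)$ by $-\psi(a)$, or $\partial_b\phi(a,b)$ by $\psi(b)$, causes an error of at most $(b-a)\Lambda/R$. By the previous step, the derivative of $\Phi_\sigma(D_1)$ equals
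$$\sum_T\psi(\rho_T)\dot\rho_T-\sum_S\psi(\rho_S)\dot\rho_S+O(\Lambda).\tag{18}$$
Here $T$ and $S$ range over all critical triangles and edges at $x$. The spanning tree edges have been absorbed into the error.

**Pairing the terms.** On $\partial V$, the local minima of the distance to $x$ are exactly the centers of the critical edges. The centers of the critical triangles are local maxima. The directions $\nu_S$ divide the plane into sectors with apex $x$. Assign to each sector the edge on its clockwise side.

At most twelve sectors have angle at least $\pi/6$. Each contains at most two local maxima, because two maxima on one boundary arc are separated by a minimum. These sectors and their edges contribute $O(\Lambda)$ to (18).

Consider a sector of angle $\theta<\pi/6$, with assigned edge $S$. Inside it, $\partial V$ is a bounded arc between consecutive local minima. The arc has exactly one local maximum $z$, which is a vertex of $V$. By convexity, the outer unit normals $\eta_1,\eta_2$ of the two sides at $z$ point into the sector. Local maximality gives
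$$z-x=\gamma_1\eta_1+\gamma_2\eta_2,\qquad\gamma_1,\gamma_2\ge0,$$
and both coefficients are positive by genericity.

Put $\rho=\|z-x\|$ and $h_i=\langle z-x,\eta_i\rangle\in[\rho\cos\theta,\rho]$. The Delaunay triangle $T$ centered at $z$ has vertices $x$ and $x+2h_i\eta_i$. The barycentric coordinates of $z$ at the last two vertices are $\gamma_i/2h_i$. Since $\gamma_1h_1+\gamma_2h_2=\rho^2$, their sum lies between $1/2$ and $1/(2\cos^2\theta)<1$. Thus $T$ is critical, and
$$\lambda_T=\tfrac12+O(\theta^2),\qquad\|\nu_T-\nu_S\|\le\theta,\qquad\rho_S\le\rho_T\le\rho_S/\cos\theta .$$
By (17), the terms of $S$ and $T$ in (18) cancel up to $O(\Lambda\theta)$. The sector angles sum to $2\pi$, so (18) is $O(\Lambda)$. ∎
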